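# The Critical Window of Sparse Spectral Community Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We describe regularized spectral clustering at the detectability threshold of the degree-corrected stochastic block model with constant average degree. The model has finitely many classes, positive affinities, class-independent expected degrees, and weights bounded away from $0$ and $\infty$. Suppose that some signal eigenvalues lie within $O(n^{-1/3})$ of the assortative threshold, and that the regularization lies within $O(n^{-1/3})$ of its threshold value. We prove that the edge eigenvalues of the regularized Laplacian and of the Bethe-Hessian then fluctuate on the scale $n^{-2/3}$, with the law of a critically spiked Gaussian matrix. When exactly one signal eigenvalue is critical, the squared cosine between an edge eigenvector and the planted vector is of order $n^{-1/3}$. After rescaling, it converges to the squared boundary value of an eigenfunction of the stochastic Airy operator.

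**Keywords:** regularized Laplacian, Bethe-Hessian, sparse networks, detectability threshold, BBP transition

## 1. Introduction

In a graph of bounded average degree, the extreme eigenvectors of the adjacency matrix $A$ localize [14], so spectral clustering needs a regularized matrix. Let $D$ be the degree matrix. Dall'Amico, Couillet and Tremblay [1] connected the regularized Laplacian (see also [2]) with the Bethe-Hessian [3]:
$$L_\tau^{\rm rw}=(D+\tau I)^{-1}A,\qquad H_r=(r^2-1)I+D-rA .$$
Let $c$ be the average degree and $\Phi$ the second moment of the vertex weights. They argued that the right $\tau$ tends to $c\Phi-1$ at the detectability threshold, and that reconstruction begins there. Their algorithm decides whether a community exists from the sign of an eigenvalue of $H_{\sqrt{c\Phi}}$, which at the threshold is only predicted to be close to zero.

Existing proofs stay at a fixed distance from the threshold. This applies to the non-backtracking matrix [4,5], to the count of negative outliers of the Bethe-Hessian [6,7], and to the recent proof that its eigenvectors achieve weak recovery [8]. They do not give the width of the transition, the probability of detecting a community inside it, or the alignment of the eigenvector there.

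For dense matrices these questions belong to the theory of the BBP transition [9–11]. Liu and Zou [12] extended the critical eigenvalue law to inhomogeneous matrices with symmetrically distributed entries; in the sparse case their condition requires degrees much larger than $n^{2/3}$. At bounded degree, Tracy–Widom fluctuations are known for regular graphs with no planted signal [13].

This article answers the three questions for the model of Section 2, at every constant degree with $c\Phi>1$. The proof compares non-backtracking walks of length about $n^{1/3}$ in the graph and in a matrix of random signs, using the diagram approach of Feldheim and Sodin [15]. Two steps are specific to our setting. First, we discard dense subgraphs by a condition on repeated edges only, which keeps the cancellation from centering exact. Second, the walk expansion converges only slightly above $r=\sqrt{c\Phi}$, and we reach the threshold through approximate algebraic relations between the resolvent and $\partial_rH_r$.

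Section 2 presents the model. Section 3 states and proves the result, then discusses the algorithm. Section 4 concludes.

**Notations.** $s_j^\uparrow$ and $s_j^\downarrow$ denote the $j$-th smallest and largest eigenvalues. $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, and $\Rightarrow$ is convergence in law.

## 2. Model

The labels $\ell_i\in\{1,\dots,k\}$ are i.i.d. with a law $\pi$ of full support, and $\Pi={\rm diag}(\pi)$. The weights $\theta_i$ are i.i.d., independent of the labels, and take values in a compact subset of $(0,\infty)$. We write $\mathbb E\theta=1$, $\mathbb E\theta^2=\Phi$ and $\mathbb E\theta^3=\Psi$. Given labels and weights, the edges of $\mathcal G$ appear independently with probabilities
$$P_{ij}=\theta_i\theta_jC_{\ell_i\ell_j}/n .$$
The symmetric matrix $C$ may depend on $n$, and converges to a matrix with positive entries. We assume $C\Pi\mathbf 1=c\mathbf 1$ with $c$ fixed, and $\rho:=c\Phi>1$.

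Put $\mu_p=\Phi\,s_p^\downarrow(C\Pi)$. Let $v_1=\mathbf 1,v_2,\dots,v_k$ be corresponding eigenvectors with $v_p^T\Pi v_{p'}=\delta_{pp'}$. The *planted vectors* $\varphi_p(i)=\theta_iv_p(\ell_i)/\sqrt{n\Phi}$ are asymptotically orthonormal, and $P=\sum_p\mu_p\varphi_p\varphi_p^T$, diagonal included. The Kesten–Stigum threshold is $\mu_p=\sqrt\rho$. Define
$$N=\lfloor n\Phi^3/\Psi^2\rfloor^{1/3},\qquad \sigma=\Psi/\Phi^2\ge1 .$$

**Assumption (W).** There are integers $k_+\ge1$ and $q\ge0$ such that:

- $\lim\mu_p>\sqrt\rho$ for $p\le k_+$;
- $N(1-\mu_{k_++a}/\sqrt\rho)\to w_a\in\mathbb R$ for $1\le a\le q$;
- $\lim\mu_p<\sqrt\rho$ for $p>k_++q$.

For two symmetric classes, $\mu_2/\sqrt\rho$ is the ratio $\alpha/\alpha_c$ of [1]. The window is then $\alpha/\alpha_c=1-(w+o(1))/N$, with $k_+=q=1$.

**The limit.** Let $W$ be a GOE matrix of size $N^3$ with off-diagonal variance $N^{-3}$. Let $\varphi'_1,\dots,\varphi'_k$ be orthonormal vectors with entries $O(n^{-1/2})$, with $\varphi_1'$ constant. Put
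$$\mathsf F^{\rm G}=N^2\Big(2I-W-\sum_{a\le q}(1-w_a/N)\,\varphi'_{k_++a}\varphi_{k_++a}'^{\,T}\Big).$$
Bloemendal and Virág [10] proved that the $s_j^\uparrow(\mathsf F^{\rm G})$ converge jointly in law to finite limits $\Lambda_1\le\Lambda_2\le\cdots$.

For $q=1$, the $\Lambda_j$ are the simple eigenvalues of the stochastic Airy operator
$$f\mapsto -f''+(x+2B'_x)f\quad\text{on }L^2(\mathbb R_+),\qquad f'(0)=wf(0),$$
where $B$ is a Brownian motion. The convergence holds jointly over finitely many $w$. We write $f_j$ for the normalized eigenfunctions; the boundary condition forces $f_j(0)\ne0$. For $q=0$, $-\Lambda_1$ has the Tracy–Widom law $F_1$.

## 3. Main result

### 3.1 Eigenvalues and eigenvectors at the threshold

Put $r_z=\sqrt\rho\,(1+z/N)$. Let $x_j(z)$ be a unit eigenvector for $s^\uparrow_{k_++j}(H_{r_z})$.

**Theorem 1.** *Under Assumption (W), jointly for $j\ge1$,*
$$\frac{n^{2/3}}{(\rho-1)\Psi^{1/3}}\;s^\uparrow_{k_++j}(H_{r_z})-z^2\ \Rightarrow\ \Lambda_j. \tag{1}$$
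*If $q=1$, then jointly with (1),*
$$\frac{(\Psi n)^{1/3}}{\Phi}\,\langle x_j(z),\varphi_{k_++1}\rangle^2\ \Rightarrow\ f_j(0)^2. \tag{2}$$
*The oscillation of each left-hand side over a compact set of $z$ tends to zero in probability.*

**Corollary 1.** *Assume (W). Let $\tau$, possibly random, satisfy $N(\sqrt{(1+\tau)/\rho}-1)\to z\in\mathbb R$ in probability, with $z$ constant. Then, jointly for $j\geq1$,*
$$\frac{2\rho\,n^{2/3}}{(\rho-1)\Psi^{1/3}}\Big(1-\sqrt{1+\tau}\;s^\downarrow_{k_++j}(L^{\rm rw}_\tau)\Big)\Rightarrow z^2+\Lambda_j .$$
*If $q=1$, the corresponding unit right eigenvectors satisfy (2).*

*Proof.* By Sylvester's law of inertia, $L_\tau^{\rm rw}$ has as many eigenvalues above $1/r$ as $H_r$ has below $r^2-1-\tau$. The eigenspaces at these two values coincide. Take $r^2=1+\tau+(\rho-1)\Psi^{1/3}n^{-2/3}\xi$ with $\xi$ bounded. Then $r=r_{z+o(1)}$, and the uniformity in Theorem 1 gives both claims. ∎

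### 3.2 The Bethe-Hessian as a sum over walks

From now on, $C$ and $\epsilon$ denote large and small positive constants. *Negligible* means $O(n^{-\epsilon})$, and $O(n^{-\infty})$ means smaller than every power of $n$. Set
$$Z=(\log n)^{0.35},\quad T=(\log n)^{0.66},\quad J=(\log n)^{0.97},\quad R=e^{(\log n)^{0.05}},\quad L=\lfloor NT\rfloor .$$
Thus $ZT\gg\log n$, while $T^{3/2}$, $J\log\log n$ and $(\log n)^{0.9}\log R$ are $o(\log n)$.

With probability $1-o(1)$, the averages $n^{-1}\sum_i\theta_i^a\mathbb 1_{\ell_i=p}$, for $a\le3$, are within $n^{-0.45}$ of their means. We condition on such labels and weights. The matrix $\Sigma=P/\rho$ then has Perron eigenvalue $1+O(n^{-0.45})$, Perron vector $\varphi_1(1+O(n^{-0.45}))$ entrywise, and a spectral gap. Hence, for $1\le t\le n^{0.35}$,
$$(\Sigma^t)_{ij}\le C/n,\qquad (\Sigma^t)_{ij}=\varphi_1(i)\varphi_1(j)\big(1+O(tn^{-0.45})\big)\ \text{ if }t\ge\log^2n. \tag{3}$$

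We treat two symmetric matrices $X$ with zero diagonal in parallel.

- In the *graph model*, $X_{ij}=(A_{ij}-P_{ij})/\sqrt\rho$. The edges of $\mathcal G$ are called *heavy*.
- In the *sign model*, marked by primes, there are $N^3$ vertices and independent uniform entries $\pm N^{-3/2}$. No edge is heavy. We use $\Sigma'=N^{-3}\mathbf 1\mathbf 1^T$, $\sigma'=1$ and the vectors $\varphi'_p$.

In both models the entries are independent and centered, and $\mathbb EX_{ij}^2=\Sigma_{ij}(1+O(1/n))\le\Sigma_{ij}$. Also $|X_{ij}|\le\rho^{-1/2}$ on heavy edges and $|X_{ij}|\le Cn^{-1/2}$ elsewhere.

All walks are non-backtracking. A *cyclic* walk is a closed walk with a distinguished root, at which it does not backtrack either. For a walk $\gamma$ in the complete graph, $X(\gamma)$ is the product of the entries along it. Define
$$Y(u)_{ij}=\sum_{\gamma:i\to j,\ |\gamma|\ge1}u^{|\gamma|}X(\gamma),\qquad \mathcal C(u)=\sum_{\gamma\text{ cyclic}}u^{|\gamma|}X(\gamma),$$
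$$\mathcal H(u)_{ij}=\delta_{ij}\Big(1+\sum_l\frac{u^2X_{il}^2}{1-u^2X_{il}^2}\Big)-\frac{uX_{ij}}{1-u^2X_{ij}^2}.$$
As power series,
$$\mathcal H(u)^{-1}=I+Y(u),\qquad \mathcal C(u)=-u\,\partial_u\log\Big[\det\mathcal H(u)\prod_{i<j}(1-u^2X_{ij}^2)\Big]. \tag{4}$$
The second identity is the weighted Ihara–Bass formula [16], applied to centered sparse graphs in [17]. For the first, let $G_i$ be row $i$ of $I+Y$, and let $G_{i\to l}$ be its part whose first step goes to $l$. Solve $G_{i\to l}=uX_{il}(G_l-G_{l\to i})$ together with the reversed equation, and sum over $l$.

**A counting formula.** Consider a graph $\mathcal K$ with a set of *nodes* that meets every component and contains every vertex of degree other than $2$. The paths between nodes are *chains*. Suppose there are $v$ nodes, of degrees $d_a$, and $E$ chains.

There are $v!\prod d_a!$ ways to order the nodes and the chain ends at each node. Each produces a different list consisting of a degree sequence, a pairing of the ends, the chain lengths and the vertex labels. There are at most $4^E(2E)^E$ degree sequences and pairings. By (3), summing over the labels gives at most $n^v(C/n)^E$. So, for given $v$ and $E$ and at most $n^{0.35}$ edges,
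$$\sum_{\mathcal K}\ \prod_ad_a!\prod_{ij\in\mathcal K}\Sigma_{ij}\ \le\ C^E(E/n)^{E-v}\cdot\#\{\text{allowed vectors of chain lengths}\}. \tag{5}$$

### 3.3 Small subgraphs

Let $A_F^{(t)}$ count the walks of length $t$ in a graph $F$. Call $F$ *tame* if
$$\sum_{t\ge0}\rho^{-t/2}\|A_F^{(t)}\|\le\Delta:=(\log n)^{110}.$$
Subgraphs of tame graphs are tame. The next lemma is in the spirit of [18]. Its proof combines the peeling of long paths [19] with Haagerup's decomposition of a walk [20].

**Lemma 1.** *With probability $1-n^{-\epsilon}$, all degrees of $\mathcal G$ are at most $C\log n$, and every subgraph with at most $n^{0.35}$ edges is tame.*

*Proof.* Put $g=\log_\rho n$. We first exclude two unlikely events.

*Balls.* Let $(\rho_n,\phi)$ be the Perron pair of $P$, with entries of $\phi$ of order one. Let $W_t$ be $\rho_n^{-t}$ times the sum of $\phi$ over the sphere of radius $t$ about a given vertex. Exposing one sphere at a time gives, for $0\le a\le1$,
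$$\mathbb E[e^{aW_{t+1}}\mid\text{past}]\le \exp\big(a(1+Ca\rho_n^{-t})W_t\big).$$
So $\mathbb Ee^{aW_t}\le C$ for a small fixed $a>0$. By a union bound, every ball of radius $t\le g$ has at most $C\rho^t\log n$ vertices.

*Excess.* The excess $\chi$ of a graph is its number of edges minus its number of vertices. A minimal subgraph of excess $\chi\ge1$ has minimum degree at least $2$, no cycle component, and at most $3\chi$ chains. By (5), the expected number of these with at most $e\le g\chi$ edges is at most $(C\chi g^3/n)^\chi\rho^e$. We may therefore assume that every subgraph with $e\le n^{0.35}$ edges satisfies
$$e\ge g\chi/2,\qquad\text{and}\qquad e\ge0.9\,g\chi\ \text{ if }\chi\le20. \tag{6}$$

Now let $F$ have at most $n^{0.35}$ edges.

*Lengths $t\le g/20$.* By (6), a subgraph of $F$ of minimum degree at least $2$ has a cycle component or a chain of length at least $g/6$. So $F$ can be built by successively adding isolated vertices, pendant vertices, disjoint cycles, and paths of length at least $g/6$ attached at both ends.

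Orient pendant edges toward the older vertex, and orient cycles cyclically. In each path, leave a middle edge unoriented and orient the other edges away from it. Let $U$ and $O$ be the matrices of oriented and unoriented edges. Out-degrees are at most one, so a walk on oriented edges makes forward steps and then backward steps.

A walk of length $t$ crosses unoriented edges at most once. Indeed, take two consecutive crossings, and read the walk from the edge added later. Its forward steps cannot leave the path of that edge. Its backward steps then reach only vertices added later still, so it cannot arrive at the other crossing.

Thus $A_F^{(t)}$ is bounded entrywise by a sum of matrices $U^a(U^T)^b$ and $U^a(U^T)^bOU^{a'}(U^T)^{b'}$ of total degree $t$. Here $\|O\|\le1$ because $O$ is a matching, and $\|U^a\|^2\le C\rho^a\log n$ by the ball bound. Hence $\|A_F^{(t)}\|\le(\log n)^6\rho^{t/2}$.

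*Length $t_0=\lfloor0.8g\rfloor$.* Fix two vertices. Take the walks of length $t_0$ between them one at a time, keeping those that bring a new edge. Each kept walk after the first raises the excess of the union by at least one. Twenty of them would give excess at least $18$ with at most $16g$ edges, contradicting (6). So the union has at most $16g$ edges, hence bounded excess and boundedly many chains.

Each walk covers a union of these chains, containing at most one cycle by (6). Such a graph carries at most two walks with given ends and length. The entries of $A_F^{(t_0)}$ are therefore bounded, and $\|A_F^{(t_0)}\|\le Cn^{0.35}\le\frac12\rho^{t_0/2}$.

The entrywise bound $A_F^{(t+t')}\le A_F^{(t)}A_F^{(t')}$ finishes the proof. ∎

Call this event $\Omega_0$; in the sign model it is the whole space. On $\Omega_0$, for complex $r$ near $\sqrt\rho$, comparing entries in the graph model gives
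$$\big\|(r^2-1)\mathcal H(\sqrt\rho/r)-H_r-(r-r^{-1})P\big\|\le Cn^{-1}\log n. \tag{7}$$

### 3.4 Comparison with a matrix of signs

A *system* is a sequence of $m\le J$ walks of positive length, each declared open or cyclic, with total length at most $5L$. Its $M$ *marks* are the two ends of each open walk and the root of each cyclic walk.

In the graph of used edges, take as nodes the marked vertices and the vertices of degree other than $2$. The *valence* of a node is its degree plus its number of marks. A chain is *short* if its length is below $\log^2n$. A system is *regular* if all valences equal $3$, no chain is short, and every edge is used exactly twice.

**Lemma 2.** *Let $Q=\sum_\gamma a(\gamma)N^{-M}X(\gamma)$, summed over systems with a given sequence of kinds, where the deterministic coefficients satisfy $|a(\gamma)|\le C^m$. Define $\tilde Q$ by inserting the indicator that the heavy edges used at least twice by $\gamma$ form a tame graph. Then $Q=\tilde Q$ on $\Omega_0$. Uniformly in $Q$,*
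$$\mathbb E|\tilde Q|^2\le n^{o(1)},\qquad \mathbb E\tilde Q=\sum_{\gamma\ \rm regular}a(\gamma)N^{-M}\mathbb EX(\gamma)+O(n^{-\epsilon}).$$
*Moreover $\sum_{\gamma\ \rm regular}N^{-M}\mathbb EX(\gamma)\le n^{o(1)}$.*

*Proof.* Both expectations are sums over pairs $(\gamma^1,\gamma^2)$, with $\gamma^2$ empty for $\mathbb E\tilde Q$. Define marks, nodes and chains for the pair.

If an edge is used only once in total, neither indicator depends on it, so the term vanishes. In the remaining terms a leaf carries at least two marks, and every valence is at least $3$. The total surplus of valence over $3$ is
$$\delta=2E+M-3v\ge0 .$$
Let $E_0$ be the number of short chains.

*Walks on a fixed graph.* Fix the marked graph $\mathcal K$ and the values of $X$. Let $\xi_e$ be the product of $|X_{ij}|$ along the chain $e$, and let $m_e=m_e^1+m_e^2$ count its traversals. The absolute weight of a pair is $\prod_{ij\in\mathcal K}X_{ij}^2\prod_e\xi_e^{m_e-2}$. We bound the sum of the last product over pairs, uniformly in $X$.

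Put $\Delta_a=\Delta$ if the node $a$ meets a short chain, and $\Delta_a=1$ otherwise. For a chain $e$ from $a$ to $a'$, put
$$\eta_e=(2d_a\Delta_a)^{-1/2}(2d_{a'}\Delta_{a'})^{-1/2}\ge n^{-0.4}.$$
A chain with $\xi_e>\eta_e$ is short and consists of heavy edges. Let $\mathcal F_i$ be the set of such chains with $m_e^i\ge2$. The indicator makes $\mathcal F_i$ tame. Put $\beta_e^i=\xi_e$ on $\mathcal F_i$, and $\beta^i_e=\eta_e$ elsewhere. Then
$$\xi_e^{m_e-2}\le\eta_e^{-2}(\beta_e^1)^{m_e^1}(\beta_e^2)^{m_e^2}. \tag{8}$$
This is clear if $\xi_e\le\eta_e$. Otherwise at most two traversals receive the weight $\eta_e$, and $\eta_e^{-2}$ compensates for them.

Fix $\mathcal F_1$ and $\mathcal F_2$, in at most $4^E$ ways, and sum over each walk separately. A walk of $\gamma^i$ alternates between possibly empty stretches inside $\mathcal F_i$ and single chains outside it. Its total $\beta^i$-weight is at most an entry of $\mathsf G\sum_{j\ge0}(\mathsf X\mathsf G)^j$. Here $\mathsf G$ is $\sum_t\rho^{-t/2}A^{(t)}_{\mathcal F_i}$ restricted to the nodes, and $\mathsf X$ is the adjacency matrix of the chains with weights $\eta_e$.

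Let $\mathsf D={\rm diag}(\Delta_a)$. Tameness gives $\|\mathsf D^{-1/2}\mathsf G\mathsf D^{-1/2}\|\le1$. The matrix $\mathsf D^{1/2}\mathsf X\mathsf D^{1/2}$ is half a normalized adjacency matrix, so its norm is at most $1/2$. Each walk therefore contributes at most $2\Delta$. The sum over pairs is at most
$$4^E(2\Delta)^{2J}\prod_a(2d_a\Delta_a)^{d_a}\le n^{o(1)}C^E\Delta^{6E_0+\delta}\prod_ad_a! .$$

*Summing over graphs.* Take the expectation of $\prod X_{ij}^2$ and apply (5). There are at most $(2E)^{4J}$ placements of the marks, and at most $2^E\Delta^{E_0}(10L)^{E-E_0}/(E-E_0)!$ length vectors. Since $3(E-v)=E-M+\delta$, the total for given $(E,E_0,\delta)$, including the factor $N^{-M}$, is at most
$$n^{o(1)}(2E)^{4J}\,(CTE^{-2/3})^E\,(E\Delta^7/N)^{E_0+\delta}. \tag{9}$$

For $E>\sqrt N$ we have $E\Delta^7/N\le\Delta^8$ and $E_0+\delta\le4E$, so these terms sum to $O(n^{-\infty})$. For $E\le\sqrt N$, the last factor is negligible unless $E_0=\delta=0$. Also
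$$\sum_E(2E)^{4J}(CTE^{-2/3})^E\le e^{CT^{3/2}+CJ\log\log n}=n^{o(1)},$$
as one sees by splitting the sum at $E=\log n$. This proves both upper bounds.

If $E_0=\delta=0$ and some $m_e\ge3$, then (8) has a spare factor $\xi_e/\eta_e\le n^{-1/2}$. So only regular systems contribute to $\mathbb E\tilde Q$. Their indicator equals one, since a graph of maximum degree $3$ with no short chain is tame. ∎

Define
$$y(u)=\frac{Y(u)}{\sigma N^2},\qquad \mathsf c(u)=\frac{\mathcal C(u)}N,\qquad V=\sqrt{\sigma N^3}\,(\varphi_1,\dots,\varphi_k),$$
$$\|B\|_*=\|B\|_F+|{\rm tr}B|+\|BV\|+\|V^TB\|+\|V^TBV\| .$$
Note that $\|B_1B_2\|_*\le2\|B_1\|_*\|B_2\|_*$.

A *monomial* is a product of factors of the following three types: ${\rm tr}\,y(u_1)\cdots y(u_a)$, an entry of $V^Ty(u_1)\cdots y(u_a)V$, and $\mathsf c(u)$. We require all arguments to have modulus at most $e^{-Z/(2N)}$, and allow at most $(\log n)^{0.9}$ symbols $y,\mathsf c$ in total.

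**Proposition 1.** *(a) There is an event $\Omega\subset\Omega_0$, with $\mathbb P(\Omega_0\setminus\Omega)=O(n^{-\infty})$, on which the following holds for $|u|\le e^{-0.4Z/N}$. The matrix $\mathcal H(u)$ is invertible, it is positive definite for real $u$, and $\|y(u)\|_*,|\mathsf c(u)|\le R$.*

*(b) Let $\Omega_1\subset\Omega$ have negligible complement. Then $\mathbb E[Q\mathbb 1_{\Omega_1}]-\mathbb E[Q'\mathbb 1_{\Omega'}]$ is negligible, uniformly over monomials $Q$.*

*Proof.* (a) Cut the lengths up to $L$ into blocks $(jN/Z,(j+1)N/Z]$. Let $y_j$ and $\mathsf c_j$ be the partial sums over block $j$. For $|u|=1$, each of $\mathsf c_j$, ${\rm tr}\,y_j$, the entries of $V^Ty_jV$, $\|y_j\|_F^2$ and $\|y_jV\|_F^2$ is a sum $Q$ as in Lemma 2, with at most two walks.

For $p=\lceil ZT/(\log R+j)\rceil$, the power $Q^p$ is again such a sum. By Markov's inequality,
$$\mathbb P\big(\Omega_0,\ |Q|>R^{1/2}e^{j/4}\big)\le n^{o(1)}e^{-ZT/2}=O(n^{-\infty}).$$
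Take a union bound over the blocks and over $CL$ equally spaced points $u$. Bernstein's inequality and the maximum principle give
$$\|y_j(u)\|_*+|\mathsf c_j(u)|\le CR^{1/2}e^{j/4}|u|^{jN/Z}\qquad(|u|\le1).$$
On the disc $|u|\le e^{-Z/(3N)}$, the truncations at length $L$ are therefore at most $CR^{1/2}$.

The coefficient of $u^a$ in $\mathcal H$ has norm at most $Cn\rho^{-a/2}$. By (4), $\mathcal H(u)(I+Y^{\le L}(u))-I$ has only terms of degree above $L$, so it is $O(n^Ce^{-ZT/12})=O(n^{-\infty})$ on this disc. Thus $\mathcal H$ is invertible there, and $Y-Y^{\le L}=O(n^{-\infty})$. Positivity follows by continuity from $u=0$. By (4), $|\mathcal C|\le n^C$ on the same disc, so Cauchy's estimates make its tail $O(n^{-\infty})$ on the smaller disc.

(b) Multiply all arguments of $Q$ by a complex number of modulus at most $e^{Z/(10N)}$. On $\Omega$ the result is bounded by $n^{o(1)}$. By Cauchy's estimates, we may truncate $Q$ at total length $L$ with error $O(n^{-\infty})$. Lemma 2 and Cauchy–Schwarz then replace $\mathbb E[Q\mathbb 1_{\Omega_1}]$ by the sum over regular systems, in both models.

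In a monomial, some pairs of walk ends are *joined* by a matrix product or a trace, each with a factor $\sigma^{-1}$. The other ends are *free* and carry a factor $N^{3/2}\varphi_p$. In a regular system, parity forces the mark of a degree-$2$ node to be a root. Each leaf carries either a joined pair or two free ends.

Fix a regular system up to relabelling, and sum over its labellings. The entries of $\Sigma$ are of order $1/n$ and degrees are at most $3$. So non-injective labellings carry a fraction $O(L^2/n)$ of the weight $\prod\Sigma_{ij}$, and we may include them. By (3), the sum then factorizes over the nodes:

| Node | Factor | Value |
|---|---|---|
| degree 3 | $\sum_i\varphi_1(i)^3$ | $N^{-3/2}$ |
| root | $\sum_i\varphi_1(i)^2$ | $1$ |
| joined pair | $\sigma^{-1}\sum_i\varphi_1(i)$ | $N^{3/2}$ |
| free ends $p,p'$ | $N^3\sum_i\varphi_1(i)\varphi_p(i)\varphi_{p'}(i)$ | $N^{3/2}\delta_{pp'}$ |

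These values hold in both models, up to $O(n^{-0.45})$ times the displayed power of $N$. This is what determines $N$ and $\sigma$. The accumulated error is at most $C^Mn^{-0.1}$ times the weight $\sum N^{-M}\mathbb EX(\gamma)$ of these labellings. The last bound of Lemma 2 completes the proof. ∎

### 3.5 Moving $r$ to the threshold

Put $u_z=(1+z/N)^{-1}$ and $\kappa=(\rho+1)/(\rho-1)$. In the graph model, define
$$\mathsf H_z=\frac{\sigma N^2}{\rho-1}(r_z^2-1)\mathcal H(u_z),\qquad \bar H_z=\frac{\sigma N^2}{\rho-1}\big(H_{r_z}+(r_z-r_z^{-1})P\big),\qquad\Gamma=\mathsf H_Z^{-1}.$$
By (7), $\|\mathsf H_z-\bar H_z\|\le CN^{-1}\log n$. Proposition 1 controls $z$ near $Z$, and the next result extends this control to both sides of $z=0$.

**Proposition 2.** *With probability $1-n^{-\epsilon}$, we have $0<\Gamma\le2Z^{-2}I$, and the following holds for all $z\in[-Z,Z]$. The matrix $\bar H_z+(Z^2-z^2)I$ is positive definite, and its inverse $\Gamma_z$ satisfies*
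$$\|\Gamma_z-\Gamma\|_F+\|(\Gamma_z-\Gamma)V\|+\|V^T(\Gamma_z-\Gamma)V-\kappa(Z-z)I\|\le n^{-\epsilon}.$$

*Proof.* We work on $\Omega$. Write $s=Z-z$, $t=Z^2-z^2$, $S=\Gamma^{1/2}$ and $\Xi=SV$. For $|s|\le1$, (4) gives
$$\mathsf H_z^{-1}=\Big(1-\frac{(\kappa+1)z}N+O\Big(\frac{Z^2}{N^2}\Big)\Big)\Big(y(u_z)+\frac I{\sigma N^2}\Big). \tag{10}$$
In particular $\|\Gamma\|_F,\|\Gamma V\|\le2R$, and ${\rm tr}\,\Gamma,\|\Xi\|^2\le CN$.

*Step 1: a quadratic pencil.* Put
$$K=S\big(2ZI-\partial_z\mathsf H_z|_{z=Z}\big)S,\qquad b=\frac{\sigma\rho}{\rho-1}-1>0 .$$
Expand in $z$ using (7). For complex $|s|\le2Z$,
$$S(\mathsf H_z+tI)S=\mathcal P(s)+\mathcal E(s),\qquad \mathcal P(s)=I+sK+bs^2\Gamma .$$
Here $\mathcal E=S\big(O(Z^2)P+O(n^{-1}\log^2n)\big)S$, which has trace norm at most $R/N^2$. Since $\mathsf H_{Z\pm1}>0$, we get $\|K\|\le R^2$.

*Step 2: Taylor coefficients.* For $|s|\le R^{-3}$, define $\mathsf Y(s)=y(I+ty)^{-1}=\sum_a\mathsf Y_as^a$, where $y=y(u_z)$. Write $\simeq$ for equality up to a term negligible in $\|\cdot\|_*$. Step 1 and (10) give
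$$S\mathcal P(s)^{-1}S\simeq\mathsf Y(s)+\frac{1-(\kappa+1)z/N}{\sigma N^2}\,I. \tag{11}$$

In the sign model, $\mathcal H'$ is an explicit function of $\mathsf A'=N^2(X'-2I)$:
$$N^2\mathcal H'(u_z)+tI=\frac{u_z}{1-u_z^2/N^3}\big((Z^2+\eta(s))I-\mathsf A'\big).$$
The scalar $\eta(s)$ is analytic and $O(N^2)$ on $|s|\le N/2$, and it is $O(Z^3/N)$ on $|s|\le1$. With $\Gamma'=(Z^2I-\mathsf A')^{-1}$, it follows that
$$\Gamma'\simeq y'(u_Z)+N^{-2}(1-Z/N)I,\qquad \mathsf Y'(s)\simeq\mathsf Y'(0)-sN^{-3}I. \tag{12}$$
Hence, in the sign model, the following quantities are negligible:
$$\|\mathsf Y_1\|_F,\quad\|\mathsf Y_1V\|_F,\quad\|V^T\mathsf Y_1V+I\|_F,\quad\|V^T\mathsf Y_2V\|_F,\quad\|V^T\mathsf Y_4V\|_F,\quad|{\rm tr}\,\mathsf Y_4| .$$
Since $t$ vanishes at $s=0$, each $\mathsf Y_a$ is a Cauchy integral of a polynomial of degree $a+1$ in $y$. The squares of these quantities are therefore integrals of monomials, with total weight at most $R^C$. By Proposition 1(b) and Markov's inequality, they are also negligible in the graph model, with probability $1-n^{-\epsilon}$.

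The same argument applies to the coefficient $\mathfrak d$ of $s^8$ in $\log\det\mathcal P(s)$. By (4) and (10), up to a negligible error, $\mathfrak d$ is the coefficient of $s^8$ in
$${\rm tr}\log(I+ty)-\int_0^s\mathsf c(u_{Z-s'})\,ds' .$$
Indeed, the scalar factors and the product in (4) have logarithms that are analytic and $O(n^2)$ on $|s|\le\epsilon N$, so they contribute $O(n^2N^{-8})$.

In the sign model, the same expression gives the coefficient of $s^8$ in $\log\det((Z^2+\eta)I-\mathsf A')$. Up to a constant and a negligible error, this logarithm is $\eta\,{\rm tr}\,\Gamma'$, whose eighth coefficient is $O(N^{-5})$. So $\mathfrak d$ is negligible with probability $1-n^{-\epsilon}$.

*Step 3: approximate relations.* Put $\mathcal R=K^2-b\Gamma$. The coefficients of $s$, $s^2$ and $s^4$ in $\mathcal P^{-1}$ are $-K$, $\mathcal R$ and $\mathcal R^2-bK\Gamma K$. By (11) and Step 2, the following are negligible:
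$$\|SKS\|_F,\quad\|SK\Xi\|,\quad\|\Xi^TK\Xi+\kappa I\|,\quad\|\Xi^T\mathcal R\Xi\|,\quad\|\mathcal RS\|_F,\quad\|\mathcal R\Xi\|. \tag{13}$$

We claim that $\Upsilon=K^4-b^2\Gamma^2-bK\Gamma K$ is negligible too. Give $K$ degree $1$ and $\Gamma$ degree $2$. In ${\rm tr}\,\Upsilon^2+8\mathfrak d$, the terms ${\rm tr}\,K^8$ cancel, leaving traces of words of degree $8$ that contain $\Gamma$.

Each such trace is the trace of a product of factors $SK^aS$. By (13), up to a negligible Frobenius error, $SK^aS$ equals $b^{a/2}\Gamma^{1+a/2}$ for even $a$, and $0$ for odd $a$. For the one word with a single factor, use ${\rm tr}\,SK^6S=\|K^3S\|_F^2$ and $K^3S=bKS\Gamma+K\mathcal RS$. It follows that
$${\rm tr}\,\Upsilon^2+8\mathfrak d=c_0\,{\rm tr}\,\Gamma^4+O(n^{-\epsilon}),$$
with $c_0$ depending only on $b$. The matrices
$$\Gamma=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad K=\sqrt b\begin{pmatrix}0&1\\1&0\end{pmatrix}$$
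satisfy $SKS=\mathcal RS=\Upsilon=0$ and $\det\mathcal P\equiv1$ exactly. Hence $c_0=0$, which proves the claim.

*Step 4: inversion.* We use the identity
$$\mathcal P(s)(I-sK)=I-s^2\mathcal R-bs^3\Gamma K. \tag{14}$$
Let $s\in[0,2Z]$, and suppose that a unit vector $x$ has $\|\mathcal P(s)x\|\le R^{-C_1}$. Multiply the transpose of (14) by $S$ on the left and apply it to $x$. With (13), this gives $\|Sx\|\le R^{C-C_1}$.

It follows that $\|sKx+x\|\le R^{C-C_1}$. In particular $1/s\le2R^2$, and then $x^T\Upsilon x=s^{-4}+O(R^{C-C_1})$. For a large constant $C_1$, this contradicts Step 3. Therefore $\|\mathcal P(s)^{-1}\|\le R^{C_1}$ on $[0,2Z]$, and $\mathcal P(s)>0$ by continuity.

By (13) and (14), $\mathcal P^{-1}S=S-sKS$ up to a negligible Frobenius error. Likewise
$$\mathcal P^{-1}\Xi=\Xi-sK\Xi+\mathcal P^{-1}\mathsf e,\qquad \mathsf e=s^2\mathcal R\Xi+bs^3\Gamma K\Xi .$$
Both $\mathsf e$ and $\Xi^T\mathsf e$ are negligible. Also $\|K\Xi\|^2\le\|\Xi^T\mathcal R\Xi\|+b\|\Gamma V\|^2\le R^C$. Hence $\Xi^T\mathcal P^{-1}\Xi=\Xi^T\Xi+\kappa sI+O(n^{-\epsilon})$.

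This proves the three estimates with $S\mathcal P^{-1}S$ in place of $\Gamma_z$. By the resolvent identity, restoring $\mathcal E$ and replacing $\mathsf H_z$ by $\bar H_z$ have negligible effects. Finally, $\mathsf H_{Z/2}>0$ and the estimate at $z=Z/2$ give $\Gamma\le2Z^{-2}I$. ∎

### 3.6 Proof of Theorem 1

In the graph model, put $\mathsf A=Z^2I-\Gamma^{-1}$. For $\operatorname{Im}\omega>0$, define
$$\mathsf R(\omega)=(\omega-\mathsf A)^{-1},\quad h(\omega)={\rm tr}\big(\mathsf R(\omega)-\operatorname{Re}\mathsf R(i)\big),\quad \mathfrak M(\omega)=V^T\mathsf R(\omega)V-(N-\kappa Z)I .$$
For the sign model and the GOE, use $\mathsf A=N^2(X'-2I)$ and $\mathsf A=N^2(W-2I)$, and subtract $NI$ in $\mathfrak M$. The functions $-h$ and $-\mathfrak M$ are Herglotz functions. Let $\mathcal Z$ be a countable dense subset of a small disc around $i$.

*Step 1: from the graph to signs.* With $t=Z^2-\omega$,
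$$\mathsf R(\omega)=\Gamma+t\,\Gamma(I-t\Gamma)^{-1}\Gamma. \tag{15}$$
By (10) and (12), in both models $V^T\Gamma V$ minus the subtracted constant is $V^Ty(u_Z)V-ZI$, up to a negligible error. In both models $0<Z^2\Gamma\le2I$ on the good event; for signs this follows from $\mathcal H'(u_{Z/2})>0$.

For $\omega\in\mathcal Z$, the pole of $x\mapsto(1-tx/Z^2)^{-1}$ is at distance at least $\epsilon Z^{-2}$ from $[0,2]$. Truncate its Chebyshev series on $[0,2]$ at degree $(\log n)^{0.8}$. The error is at most $e^{-\epsilon(\log n)^{0.1}}$, which beats every power of $R$. The coefficients in powers of $x$ are at most $C^{(\log n)^{0.8}}$.

We may then replace $\Gamma$ by $y(u_Z)$ in the second term of (15), because $\|\Gamma-y\|_F$ and $\|(\Gamma-y)V\|$ are negligible. So $h$ and $\mathfrak M$ are approximated by the same combinations of monomials in both models. By Proposition 1(b), every fixed mixed moment of their values and conjugates on $\mathcal Z$, restricted to the good events, agrees up to $o(1)$.

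*Step 2: from signs to the GOE.* Let $G=(2+\omega/N^2-\tilde W)^{-1}$, where $\tilde W$ is a Wigner matrix of size $N^3$ whose entries are each taken from one of the two ensembles. The isotropic local law [21] states that, for deterministic unit vectors $a,a'$ and every $\epsilon>0$,
$$|a^TGa'-a^Ta'|\le N^{-1+\epsilon}$$
with probability $1-O(n^{-\infty})$. So $h$ and $\mathfrak M$ are $O(N^{\epsilon})$.

Their derivatives of any fixed order in one entry are $O(N^{-1+C\epsilon})$. For $\mathfrak M$, each derivative contains $N$ times two factors $(G\varphi'_p)_i$. For $h$, it contains $N^{-2}(G^2)_{ij}$, and $|(G^2)_{ij}|\le CN^2\max_l|\operatorname{Im}G_{ll}|$. Resolvent expansion keeps these bounds valid when one entry is moved toward zero.

Replace the entries one at a time. Three moments match off the diagonal, and one matches on it. So every fixed mixed moment changes by $O(N^{-1+C\epsilon})$ in total.

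For the GOE, the optimal local law [22, Theorem 1.1] implies $\limsup_n\|{\rm tr}\,\mathsf R(\omega)-N\|_{L^p}\le Cp$ for $\omega$ near $i$ and all $p\geq1$. Let $a_j$ be the eigenvalues of $\mathsf A$. By rotation invariance, a diagonal entry of $\mathfrak M$ is asymptotically
$${\rm tr}\,\mathsf R-N+\sum_j\frac{g_j^2-1}{\omega-a_j},$$
with independent standard Gaussians $g_j$. We have $\sum_j|\omega-a_j|^{-2}=|\operatorname{Im}{\rm tr}\,\mathsf R|/\operatorname{Im}\omega$. Bernstein's inequality and polarization then give the bound $Cp$ for all entries of $\mathfrak M$.

Subsequential limits are thus determined by their moments. Hence $(h,\mathfrak M)$ on $\mathcal Z$ has the same subsequential limit laws for the graph and for the GOE. In any such limit, $\operatorname{Im}\mathfrak M$ is strictly negative definite, because the top $k$ values $a_j$ are tight and their weight vectors are asymptotically independent Gaussians.

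*Step 3: the top of $\mathsf A$.* Apply Proposition 1(b) to
$${\rm tr}(Z^2\Gamma)^{\lfloor Z^2\rfloor}=\sum_j(1-a_j/Z^2)^{-\lfloor Z^2\rfloor},$$
again replacing $\Gamma$ by $y$. In the sign model, the terms with $a_j<-Z^2$ sum to at most $2^{-Z^2}R^C$. Each other term is at most $e^{2a_j}+e^{a_j/2}$.

Soshnikov's bound $\mathbb E\,{\rm tr}(X'/2)^{2\lfloor\lambda N^2\rfloor}=O(1)$, valid for fixed $\lambda>0$ [23], shows that their sum has bounded expectation. So $\max(s_1^\downarrow(\mathsf A),0)$ is tight in the graph model.

*Step 4: restoring the signal.* It suffices to argue along subsequences. By Skorokhod's theorem, we may couple the graph and the GOE so that, almost surely:

- the event of Proposition 2 holds eventually;
- both pairs $(h,\mathfrak M)$ converge on $\mathcal Z$ to the same limit;
- both matrices $\mathsf A$ are bounded above;
- each $s_j^\uparrow(\mathsf F^{\rm G})$ converges.

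Being Herglotz up to sign, the functions then converge locally uniformly on the upper half-plane and near all sufficiently large real $\omega$.

Let $z=z_n\in[-Z,Z]$ be arbitrary, and delete the columns of $V$ with $\mu_p=0$. Put
$$\mathsf F_z=\frac{\sigma N^2}{\rho-1}H_{r_z}-z^2I=(\bar H_z-z^2I)-V\Theta V^T .$$
Here $\Theta^{-1}=\nu\,{\rm diag}(\sqrt\rho/\mu_p)$, with $\nu=N-\kappa z+O(Z^2/N)$.

Let $\mathsf R_z(\omega)=(\bar H_z-z^2+\omega)^{-1}$, which satisfies (15) with $\Gamma_z$ in place of $\Gamma$. By Proposition 2, its normalized trace is $h+o(1)$, and $V^T\mathsf R_zV=\nu I+\mathfrak M+o(1)$. Therefore
$$\mathcal D(\omega):=\Theta^{-1}-V^T\mathsf R_zV=\nu\,{\rm diag}(\sqrt\rho/\mu_p-1)-\mathfrak M(\omega)+o(1).$$

By (W), the critical entries of the diagonal term tend to the $w_a$. The others have modulus at least $\epsilon N$, and are negative exactly when $p\le k_+$ or $\mu_p<0$. Let $\mathcal D_\infty$ be ${\rm diag}(w_a)$ minus the critical block of the limit of $\mathfrak M$. By Step 2, it is invertible off the real axis.

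The determinant lemma and the Woodbury identity now give
$${\rm tr}(\mathsf F_z+\omega)^{-1}-\operatorname{Re}{\rm tr}\,\mathsf R_z(i)\ \to\ \lim h(\omega)+\partial_\omega\log\det\mathcal D_\infty(\omega),$$
$$\sigma N\,\varphi_{k_++1}^T(\mathsf F_z+\omega)^{-1}\varphi_{k_++1}\ \to\ \mathcal D_\infty(\omega)^{-1}\qquad(q=1).$$
The same limits hold for $\mathsf F^{\rm G}$, with $\sigma=1$. So the eigenvalue counting measures of $\mathsf F_z$ and $\mathsf F^{\rm G}$ have the same vague limit. For $q=1$, so do their rescaled spectral measures at the planted vector.

To match the indices, take a real $\omega$ so large that $\mathsf R_z(\omega)>0$ and $\mathsf F^{\rm G}+\omega>0$, with $\mathcal D_\infty(\omega)$ invertible. Write $n_-$ for the number of negative eigenvalues. Haynsworth's inertia formula gives
$$n_-(\mathsf F_z+\omega)=n_-(\mathcal D)-n_-(\Theta^{-1})=k_++n_-(\mathcal D_\infty).$$
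The same formula for $\mathsf F^{\rm G}$ shows that $n_-(\mathcal D_\infty)=0$. Hence $s^\uparrow_{k_++j}(\mathsf F_z)-s_j^\uparrow(\mathsf F^{\rm G})\to0$. Since $\sigma N^2\sim\Psi^{-1/3}n^{2/3}$, this is (1).

For $q=1$ the limiting eigenvalues are distinct, so the atoms of the spectral measures match one by one:
$$\sigma N\langle x_j(z),\varphi_{k_++1}\rangle^2-N\langle x_j^{\rm G},\varphi'_{k_++1}\rangle^2\to0,$$
where $x_j^{\rm G}$ is the $j$-th unit eigenvector of $\mathsf F^{\rm G}$. The second term equals $\partial_ws_j^\uparrow(\mathsf F^{\rm G})$.

The sum of the $j$ lowest eigenvalues is concave in $w$ and converges jointly over $w$. Its limit is differentiable: $w$ enters the quadratic form of the Airy operator as $wf(0)^2$ and the eigenvalues are simple, so $\partial_w\Lambda_j=f_j(0)^2$. The derivatives therefore converge too. Since $\sigma N\sim(\Psi n)^{1/3}/\Phi$, this is (2).

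The sequence $z_n$ was arbitrary, which proves the uniformity. ∎

### 3.7 Comments on the result and algorithm

1. *Probability of detection.* The algorithm of [1] takes $\hat k$ to be the number of negative eigenvalues of $H_{\sqrt{c\Phi}}$. For two classes in the window, $\mathbb P(\hat k\ge2)\to\mathbb P(\Lambda_1<0)$, since $\Lambda_1$ has a continuous law [10]. For $q=0$, $\mathbb P(\hat k>k_+)\to1-F_1(0)\approx0.17$. This accounts for the extra negative eigenvalue observed numerically in [7].

2. *Estimated parameters.* The uniformity in $z$ allows $\rho$ to be replaced by any estimate with error $o_P(n^{-1/3})$. One example is $\sum d_i^2/\sum d_i-1$.

3. *Choice of regularization.* For two classes, the value $\tau=\zeta_2^2-1$ of [1], with $\zeta_2=\rho/\mu_2$, corresponds to $z=w$. Changing $\tau$ by $O(n^{-1/3})$ shifts the rescaled eigenvalues but leaves the limiting alignment unchanged. In the window, the informative eigenvalue is not isolated: its gap is of order $n^{-2/3}$.

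4. *Degree heterogeneity.* The second moment of the weights locates the threshold. The third moment also enters the width of the window, which is $\Psi^{2/3}\Phi^{-1}n^{-1/3}$.

## 4. Conclusion

In the bounded-degree model considered here, regularized spectral clustering undergoes the same critical transition as a spiked Gaussian matrix, with explicit scales. This holds for the edge eigenvalues and, for one critical direction, for the alignment of the eigenvectors. We have not analyzed rounding by signs or $k$-means, unbounded weights, or the disassortative threshold. Nor do we address whether another estimator can achieve a larger alignment inside the window.
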